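# History-Dependent Traces for Off-policy Control: An Exact Safety Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Munos et al. (2016) asked whether their convergence theorem for multi-step off-policy control extends to history-dependent traces, and in particular to the rule now called Recursive Retrace. A positive answer has since been published. We show that the answer is negative, and we determine exactly which rules are safe. Marginalizing a trace gives a matrix with two residuals: a known one that governs evaluation, and a second one that governs control. For bounded traces built from importance ratios, the theorem extends if and only if the usual trace inequality also holds in reverse time. Recursive Retrace$(\lambda)$ violates this condition and can fail whenever $\gamma(1+\lambda)>1$, even with pessimistic initialization and a fixed behavior policy. This threshold is sharp. Finally, we characterize safety under exactly greedy targets and find the largest safe trace under a given cap.

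## 1 Introduction

Multi-step off-policy algorithms weight future TD errors by traces, which are truncated products of importance ratios. Retrace (Munos et al., 2016) truncates each ratio separately. This keeps the weights bounded, but a single small ratio shortens the backup permanently. Munos et al. therefore proposed truncating the running product instead, so that a large ratio can make up for an earlier small one. The resulting trace depends on the history.

Their evaluation theorem allows such dependence, while their control theorem requires Markovian traces. Removing this requirement, so as to cover the proposed rule, is the second of their two open questions. Daley et al. (2023) named the rule Recursive Retrace. They stated that it converges in control, as does every trace satisfying the usual condition for evaluation.

We revisit the question using the marginalized operators of Tang et al. (2022). These were developed for evaluation, and they replace a history-dependent trace by one matrix of TD weights. This matrix is an approximate inverse, and its error as a *left* inverse gives the contraction rate. We show that control depends on its error as a *right* inverse, which leads to a necessary and sufficient condition on the trace (Section 3). Recursive Retrace fails the condition, so the open question has a negative answer and Theorem 5.3 of Daley et al. does not hold (Section 4). The condition also identifies the best possible repair (Section 5).

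Our results concern iteration of the expected operator, which is the setting of both control theorems just mentioned. We make no claim about online updates with vanishing step sizes. All proofs are in Appendix A.

## 2 Background

### 2.1 Markov decision processes

An MDP has finite sets $\mathcal X$ and $\mathcal A$ of states and actions, rewards $r$, transitions $p$ and discount $\gamma\in(0,1)$. We write $z=(x,a)$ and $Q(x,\pi)=\sum_a\pi(a|x)Q(x,a)$, and set
$$P^\pi Q(z)=\sum_{x'}p(x'|z)Q(x',\pi),\qquad \mathcal T^\pi Q=r+\gamma P^\pi Q,\qquad \mathcal TQ=\max_\pi\mathcal T^\pi Q.$$
The fixed points of $\mathcal T^\pi$ and $\mathcal T$ are $Q^\pi$ and $Q^*$. A policy is greedy for $Q$ if it is supported on maximizing actions. Norms are sup norms, and inequalities are entrywise.

### 2.2 Multi-step off-policy control

Let $\pi$ be a target policy and $\mu$ a behavior policy with full support. Along a trajectory of $\mu$, put $\rho_t=\pi(a_t|x_t)/\mu(a_t|x_t)$ and $\rho_{i:j}=(\rho_i,\dots,\rho_j)$.

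A *trace rule* is a bounded nonnegative function $\beta$ on finite sequences of nonnegative numbers, with $\beta(\emptyset)=1$, that satisfies the *forward inequality*
$$\beta(\rho_{1:t})\le\beta(\rho_{1:t-1})\,\rho_t. \tag{F}$$
Equivalently, $\beta_t:=\beta(\rho_{1:t})$ is a product $c_1\cdots c_t$ of history-dependent coefficients $0\le c_s\le\rho_s$. This is the condition in Theorem 1 of Munos et al. (2016), and Condition 5.1 of Daley et al. (2023). For $\lambda\in(0,1]$, examples are:

- Retrace: $\beta_t=\beta_{t-1}\lambda\min(1,\rho_t)$.
- Recursive Retrace: $\beta_t=\lambda\min(1,\beta_{t-1}\rho_t)$.
- Recency-bounded importance sampling, or RBIS (Daley et al., 2023): $\beta_t=\min(\lambda^t,\beta_{t-1}\rho_t)$.

A rule defines the operator
$$\mathcal RQ(z)=Q(z)+\mathbb E_\mu\Big[\sum_{t\ge0}\gamma^t\beta_t\,(\mathcal T^\pi Q-Q)(z_t)\,\Big|\,z_0=z\Big].$$
In control one iterates $Q_{k+1}=\mathcal R_kQ_k$, where $\mathcal R_k$ uses policies $\pi_k$ and $\mu_k$. We call such a sequence a *run* if the following hold:

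- **(H1)** The start is pessimistic: $\mathcal T^{\pi_0}Q_0\ge Q_0$.
- **(H2)** The targets are increasingly greedy: $P^{\pi_{k+1}}Q_{k+1}\ge P^{\pi_k}Q_{k+1}$.
- **(H3)** $\mathcal T^{\pi_k}Q_k\ge\mathcal TQ_k-\varepsilon_k\|Q_k\|$, where $\varepsilon_k\to0$.

Theorem 2 of Munos et al. states that, for Markovian coefficients, every run satisfies
$$\|Q_{k+1}-Q^*\|\le\gamma\|Q_k-Q^*\|+\varepsilon_k\|Q_k\|\quad\text{and}\quad Q_k\to Q^*. \tag{1}$$
We call a rule *safe at $\gamma$* if $Q_k\to Q^*$ in every run on every finite MDP with discount $\gamma$.

### 2.3 Marginalized operators

Tang et al. (2022) study operators of the form
$$\mathcal MQ=Q+D(\mathcal T^\pi Q-Q). \tag{2}$$
The matrix $D$ is the entrywise product of their TD weights with $(I-\gamma P^\mu)^{-1}$. They observe that any multi-step operator, Markovian or not, has this form, with
$$D(z,z')=\mathbb E_\mu\Big[\sum_{t\ge0}\gamma^t\beta_t\,\mathbb I[z_t=z']\,\Big|\,z_0=z\Big]. \tag{3}$$
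In particular $D\ge I$. The ideal choice would be $D=(I-\gamma P^\pi)^{-1}$.

## 3 Marginalized Operators for Control

We first describe the two ways in which $D$ can miss the ideal inverse. We then show that the second one characterizes safety.

### 3.1 Two residuals of the marginalized operator

Define
$$E=I-D(I-\gamma P^\pi),\qquad B=I-(I-\gamma P^\pi)D.$$
Up to a factor $1-\gamma$, the rows of $E$ are the balance-equation residuals of Tang et al.

**Proposition 1.** For any $D$,
$$\mathcal MQ-\mathcal MQ'=E(Q-Q'),\qquad \mathcal T^\pi\mathcal MQ-\mathcal MQ=B(\mathcal T^\pi Q-Q).$$
If $D$ is given by (3), then for any function $\phi$, with expectations conditional on $z_0=z$,
$$E\phi(z)=\sum_{t\ge1}\gamma^t\,\mathbb E_\mu\big[\big(\beta(\rho_{1:t-1})\rho_t-\beta(\rho_{1:t})\big)\phi(z_t)\big],$$
$$B\phi(z)=\sum_{t\ge1}\gamma^t\,\mathbb E_\mu\big[\big(\rho_1\beta(\rho_{2:t})-\beta(\rho_{1:t})\big)\phi(z_t)\big].$$

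Thus $E$ propagates value errors, and $B$ propagates Bellman errors. The forward inequality gives $E\ge0$. The corresponding condition for $B\ge0$ is the *backward inequality*
$$\beta(\rho_{1:t})\le\rho_1\,\beta(\rho_{2:t})\qquad\text{for all }t\ge1\text{ and all }\rho_{1:t}. \tag{B}$$
For a Markovian rule $\beta_t=\prod_sc(\rho_s)$, both inequalities say that $c(\rho)\le\rho$. They differ only when the trace has memory.

The monotonicity argument of Munos et al., which goes back to modified policy iteration (Puterman and Shin, 1978), needs only the sign of $B$.

**Proposition 2.** Consider iterates of marginalized operators with $D_k\ge I$ and $B_k\ge0$. Then (H1)–(H3) imply (1).

### 3.2 Characterization of safe trace rules

Our main result is a converse: every violation of (B), however small, leads to a run that fails. To specify the discounts at which this happens, define the *gain*
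$$\Gamma(\beta,\gamma)=\sup_{0<m<1,\ 0<\rho\le1/m}\ \sum_{t\ge0}\gamma^{t+1}m^t\,\beta(\underbrace{\rho,\dots,\rho}_{t}).$$
Suppose the rule is not the one-step rule. Then $\beta(\rho)>0$ for some $\rho>0$, by (F). Since $\Gamma\ge\gamma+\gamma^2m\beta(\rho)$ for any admissible $m$, the gain exceeds one for all $\gamma$ close to one.

**Proposition 3 (main result).** Let $\beta$ be a trace rule.

**(i)** If (B) holds, every run satisfies (1).

**(ii)** If (B) fails and $\Gamma(\beta,\gamma)>1$, there is a run with discount $\gamma$ in which $\liminf_k\|Q_k-Q^*\|>0$ and $\pi_k$ is suboptimal for all large $k$. This run has nonnegative rewards, $Q_0=0$ and one fixed behavior policy. Its targets are uniform for $k=0,1$ and greedy for $k\ge2$.

Consequently, $\beta$ is safe at every discount if and only if it satisfies (B).

No continuity or monotonicity of $\beta$ is assumed. The targets in (ii) are $\varepsilon$-greedy with the schedule $1,1,0,0,\dots$. The result is also a dichotomy: a rule that always converges automatically does so at the rate in (1).

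### 3.3 Greedy targets as a special case

When every target is exactly greedy, the improvement step repairs some violations of (B). We can say exactly which ones. Consider the following condition: there is one $\theta\in[0,1]$ such that
$$\beta(\rho_{1:t})\le(1-\theta+\theta\rho_1)\,\beta(\rho_{2:t})\qquad\text{for all }t\ge1\text{ and all }\rho_{1:t}. \tag{G}$$
The backward inequality is the case $\theta=1$.

**Proposition 4.** Let $\beta$ be a trace rule.

**(i)** If (G) holds, every run with greedy targets satisfies $\|Q_{k+1}-Q^*\|\le\gamma\|Q_k-Q^*\|$.

**(ii)** If (G) fails and $\Gamma(\beta,\gamma)>1$, some run with greedy targets, nonnegative rewards, $Q_0=0$ and a fixed behavior policy has $\liminf_k\|Q_k-Q^*\|>0$.

## 4 Understanding the Failure of Unsafe Traces

### 4.1 Recursive Retrace and RBIS

Failure requires enough gain, as the next result shows.

**Proposition 5.** Suppose that a trace rule has $\mathbb E_\mu[\beta_t\mid z_0]\le\lambda^t$ for all $t$, MDPs and policies, and that $\gamma(1+\lambda)<1$. Then (H3) alone implies $Q_k\to Q^*$.

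Combining our results answers the question of Munos et al.

**Corollary 1.** For $\lambda\in(0,1]$, Recursive Retrace and RBIS are safe at $\gamma$ if $\gamma(1+\lambda)<1$, and unsafe at $\gamma$ if $\gamma(1+\lambda)>1$. At every discount, their runs with exactly greedy targets converge at rate $\gamma$.

We do not decide the boundary case $\gamma(1+\lambda)=1$. At $\gamma=0.99$, both rules are unsafe for every $\lambda>1/99$.

**Remarks on the earlier claim.** Theorem 5.3 of Daley et al. (2023) asserts convergence under (F), from any $Q_0$, whenever the targets are greedy in the limit. The runs in Proposition 3(ii) satisfy these hypotheses. Their argument bounds $Q_{k+1}-Q^*$ from below by comparison with an optimal policy $\pi^*$. The matrix arising in that comparison is $I-D_k(I-\gamma P^{\pi^*})$. Since $D_k$ is built from the ratios of $\pi_k$, condition (F) does not make this matrix nonnegative or a contraction. Their evaluation theorem is unaffected.

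### 4.2 From one decrease to a permanent error

We give some intuition for Proposition 3(ii). Take two states, each with an action *move*, which leads to the other state with reward $0$, and an action *stay*, which loops with reward $-1$. Consider the limiting behavior policy that always stays, and any of the three rules of Section 2.2. Put $\Gamma=\gamma/(1-\gamma\lambda)$, assume $\Gamma>1$, and let the values of (move, stay) at the two states be
$$(-\Gamma,\,-1)\qquad\text{and}\qquad(0,\,-1-\Gamma).$$
The first state greedily stays, so the trace accumulates the cost of staying and passes it to the second state. The second state greedily moves, so its trace is cut. One update exchanges the two pairs of values, and the iteration cycles.

A pessimistic start keeps Markovian traces out of this cycle, because their iterates never decrease. A violation of (B) permits one decrease, which may be tiny compared with the remaining error. Our construction passes this decrease along a chain of states that preserves it while the remaining error decays. It then feeds the decrease into a ring, where it circulates forever.

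**Related work on cycling.** Counterexamples are known for asynchronous policy iteration (Williams and Baird, 1993) and for Monte Carlo control (Bertsekas and Tsitsiklis, 1996, Example 5.12; Delattre and Fournier, 2025; Oliviers and Vinnicombe, 2026). These exploit unequal updating of different entries. Our runs update all entries exactly and simultaneously from a pessimistic start. Proposition 5 adapts the one-sided estimate that Delattre and Fournier use for $\gamma<1/2$. Harutyunyan et al. (2016) give a similar small-$\lambda$ guarantee for uncut traces.

## 5 Designing Safe Traces

The purpose of Recursive Retrace was to keep traces as large as possible subject to a cap. Proposition 3 lets us solve this problem among safe rules. Define the *interval trace*
$$\beta^{\rm int}(\rho_{1:t})=\min_{0\le i\le j\le t}\ (\rho_1\cdots\rho_i)\,\lambda^{j-i}\,(\rho_{j+1}\cdots\rho_t).$$
It costs constant time per step. Starting from $\Pi_0=\ell_0=\beta_0=1$, compute
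$$\Pi_t=\Pi_{t-1}\rho_t,\qquad \ell_t=\min(\lambda\ell_{t-1},\Pi_t),\qquad \beta_t=\min(\beta_{t-1}\rho_t,\ell_t).$$

**Proposition 6.** The interval trace is safe at every discount and satisfies $\beta_t\le\lambda^t$. It is pointwise the largest trace rule with these two properties. Among such rules, it therefore minimizes every row sum of $E$, that is, every local contraction rate, on every MDP.

For $\lambda=1$ and positive ratios, three of the rules have a common description. Each divides $\rho_1\cdots\rho_t$ by a largest partial product. Retrace maximizes over all subsets of times, Recursive Retrace over prefixes, and the interval trace over intervals.

In the basic case of independent ratios, safety costs nothing in the exponential rate at which traces decay.

**Proposition 7.** Consider one state, full-support policies $\pi\ne\mu$, and $\lambda=1$. Let
$$\chi=\min_{s\in[0,1]}\sum_a\pi(a)^s\mu(a)^{1-s}.$$
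Every trace rule bounded by one, safe or not, has $\mathbb E_\mu\beta_t\le\chi^t$. The interval trace has $(\mathbb E_\mu\beta^{\rm int}_t)^{1/t}\to\chi$.

For example, take $\mu=(\frac12,\frac12)$ and $\pi=(\frac12+\tau,\frac12-\tau)$. The expected Retrace trace is $(1-\tau)^t$, whereas $\chi\ge\sqrt{1-4\tau^2}$ by Jensen's inequality. The decay exponent improves from order $\tau$ to order $\tau^2$.

## 6 Conclusion

The control theorem for Retrace extends to a history-dependent trace rule exactly when the trace inequality holds in both directions of time. Recursive Retrace and RBIS satisfy only the forward direction, and the interval trace is the largest capped rule that satisfies both. A natural next step is to find the corresponding criterion for online updates.

## Appendix A: Proofs

Throughout, $\Delta_k=\mathcal T^{\pi_k}Q_k-Q_k$ and $V_k(x)=\max_aQ_k(x,a)$. The optimal state value is $V^*$.

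### A.1 Proof of Proposition 1

Expanding (2) gives $\mathcal MQ=Dr+EQ$. With $\Delta=\mathcal T^\pi Q-Q$, the Bellman error of $Q+D\Delta$ is $\Delta-(I-\gamma P^\pi)D\Delta=B\Delta$.

By importance sampling and the Markov property,
$$\gamma DP^\pi\phi(z)=\sum_{t\ge1}\gamma^t\,\mathbb E_\mu[\beta(\rho_{1:t-1})\rho_t\,\phi(z_t)],\qquad \gamma P^\pi D\phi(z)=\sum_{t\ge1}\gamma^t\,\mathbb E_\mu[\rho_1\beta(\rho_{2:t})\,\phi(z_t)].$$
Subtracting $(D-I)\phi(z)$ from each gives the two formulas. ∎

### A.2 Proof of Proposition 2

By (H2) and Proposition 1, $\Delta_{k+1}\ge B_k\Delta_k$. With (H1), this gives $\Delta_k\ge0$ for all $k$, so $Q_k\le Q^{\pi_k}\le Q^*$. Since $D_k\ge I$, we have $Q_{k+1}\ge\mathcal T^{\pi_k}Q_k\ge Q_k$. Hence
$$0\le Q^*-Q_{k+1}\le\mathcal TQ^*-\mathcal TQ_k+\varepsilon_k\|Q_k\|,$$
which yields the inequality in (1). The iterates lie between $Q_0$ and $Q^*$, so $\varepsilon_k\|Q_k\|\to0$ and convergence follows. ∎

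### A.3 Turning one decrease into non-convergence

Fix a trace rule and one behavior policy. Define the *backed-up value* of a state by
$$W_k(x)=Q_k(x,\pi_k)+\sum_{t\ge1}\gamma^{t-1}\,\mathbb E_\mu[\beta_t\,\Delta_k(z_t)\mid x_1=x].$$
The iteration then reads
$$Q_{k+1}(z)=r(z)+\gamma\sum_xp(x|z)W_k(x). \tag{4}$$
We use three facts.

- **(P1)** By (F), $\beta_t\le\rho_1\cdots\rho_t$. In particular, a zero ratio ends the trace.
- **(P2)** Adding $c$ to $Q_0$ and $(1-\gamma)c$ to all rewards adds $c$ to every $Q_k$ and $W_k$. It changes neither Bellman errors nor greedy actions.
- **(P3)** If $Q_0\equiv c$ and $r\ge(1-\gamma)c$, then $c\le Q_k\le Q^*$ for any targets. Indeed, $\mathcal R_k$ preserves order because $E_k\ge0$. Moreover, $\mathcal R_kc\ge c$ and $\mathcal R_kQ^*\le Q^*$ because $D_k\ge0$.

A *seed* consists of an MDP, a fixed behavior policy, targets, a root state $x_\circ$ and a time $K\ge0$, with the following properties:

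- There are $n\ge3$ actions, rewards are nonnegative, and $Q_0=0$.
- The MDP is acyclic apart from an absorbing terminal state with zero reward.
- The targets are greedy for $k>K$.
- The numbers $s_k=W_k(x_\circ)$ satisfy $s_k\le s_K$ for $k\le K$, and $s_{K+1}<s_K$.

**Lemma 1.** Suppose $\Gamma(\beta,\gamma)>1$. Any seed can be extended by finitely many states so that $\liminf_k\|Q_k-Q^*\|>0$ and $\pi_k$ is suboptimal for all large $k$. The extension has nonnegative rewards, $Q_0=0$ and a fixed full-support behavior policy. At the new states, the targets are uniform for $k\le K$ and greedy for $k>K$.

*Proof.* If $\pi_k$ is greedy and $Q_k=Q^*$ at a seed state $x$ and all its descendants, then $W_k(x)=V^*(x)$. Induction from the terminal state therefore gives $k_0>K$ with
$$s_k=s_\infty:=V^*(x_\circ)\qquad(k\ge k_0).$$
Also $0\le s_k\le s_\infty$ for all $k$. To see this, add a state whose actions lead to $x_\circ$ with zero reward, and apply (4) and (P3).

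**Step 1: construction.** Fix $m\in(0,1)$ and $\rho\in(0,1/m]$ with
$$\Gamma_0:=\sum_{t\ge0}\gamma^{t+1}m^t\beta(\rho,\dots,\rho)>1.$$
Choose $\alpha\in(0,1)$ with $(1-\alpha)^2\Gamma_0>1+\alpha$, and set
$$f=\tfrac\gamma2(s_K-s_{K+1}),\qquad g=\alpha f,\qquad M=s_\infty+\frac f{1-\gamma},\qquad h_j=\gamma^j(s_K-s_\infty)\le0.$$
Choose $N\ge1$ with $\gamma^NM\le\alpha g/2$, and let $L=k_0+N+1$.

By (P2), it suffices to build an instance with $Q_0\equiv-M$ and $r\ge-(1-\gamma)M$. Lower all seed rewards by $(1-\gamma)M$, so that now $W_k(x_\circ)=s_k-M$.

Each new state $y$ is a *cell*. It has one action *move* and $n-1$ identical actions *stay*, which return to $y$ with reward $r_y$. The behavior policy gives probability $\eta$ to move and $m$ to the first stay action. It spreads the remaining mass over the other stay actions. The parameter $\eta\in(0,1-m)$ is chosen last.

By (4), the stay actions always have a common value $Q_k^{\rm st}(y)$. Write $Q_k^{\rm mv}(y)$ for the value of move. For $k>K$, the target moves if $Q_k^{\rm mv}(y)\ge Q_k^{\rm st}(y)$. Otherwise it gives probability $m\rho$ to the first stay action and $1-m\rho$ to the second.

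There are two groups of cells.

- *Chain* $y_1,\dots,y_N$. The stay reward at $y_j$ is $(1-\gamma)h_j-f$. For $j\ge2$, move leads to $y_{j-1}$ with reward $0$. At $y_1$ it leads to $x_\circ$ with reward $\gamma(M-s_\infty)$.
- *Ring* $u_1,\dots,u_L$. The stay reward is $-g$ and the move reward is $0$. For $i\ge2$, move leads from $u_i$ to $u_{i-1}$. From $u_1$ it leads to $u_L$ with probability $1-\alpha$ and to $y_N$ with probability $\alpha$.

All rewards are at least $-(1-\gamma)M$. The seed has no transitions into cells, so its iterates are unaffected. At every cell $V^*=0$, and move is the only optimal action. By (P3) and (4),
$$Q_k^{\rm st}(y)\le r_y,\qquad W_k(y)\le0. \tag{5}$$
By (P3), Bellman errors are bounded uniformly in $k$ and $\eta$. Below, constants in $O(\eta)$ may depend on the fixed parameters, but never on $k$ or $\eta$.

**Step 2: one cell.** The behavior policy plays move within $t$ steps with probability at most $t\eta$. Since $\beta$ is bounded, these trajectories contribute $O(\eta)$ to $W_k(y)$. Therefore
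$$W_k(y)=Q_k(y,\pi_k)+G\,\big(r_y+\gamma Q_k(y,\pi_k)-Q_k^{\rm st}(y)\big)+O(\eta), \tag{6}$$
where
$$G=\sum_{t\ge1}\gamma^{t-1}\,\mathbb E_\mu\big[\beta_t\,\mathbb I[a_1,\dots,a_t\text{ all stay}]\big].$$
If the target stays with probability $q$, then (P1) gives $0\le G\le q/(1-\gamma q)$. We draw three consequences.

**(C1)** If the target moves, then $W_k(y)=Q_k^{\rm mv}(y)+O(\eta)$.

**(C2)** Suppose $k>K$, the target stays, and $\varphi:=(1-\gamma)W_{k-1}(y)-r_y\ge0$. Then
$$W_k(y)\le W_{k-1}(y)-\Gamma_0\varphi/\gamma.$$
Here move has ratio zero, so (6) is exact. By (4), $Q_k^{\rm st}(y)=W_{k-1}(y)-\varphi$, and the Bellman error in (6) equals $-\gamma\varphi$. Keeping only trajectories that repeat the first stay action gives $1+\gamma G\ge\Gamma_0/\gamma$, which proves the bound.

**(C3)** For any target, $W_k(y)\le\max\{V_k(y),\,r_y/(1-\gamma)\}+O(\eta)$.

Indeed, the main term of (6) is affine in $G$. At $G=0$ it is at most $V_k(y)$. At $G=q/(1-\gamma q)$ it equals
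$$\frac{(1-q)Q_k^{\rm mv}(y)+qr_y}{1-\gamma q},$$
which is a convex combination of $Q_k^{\rm mv}(y)$ and $r_y/(1-\gamma)$.

**Step 3: the chain carries the decrease.** We claim that, for small $\eta$ and $1\le j\le N$,
$$\begin{aligned}
W_k(y_j)&\le h_j+O(\eta)&&(k\le K+j),\\
W_{K+j}(y_j)&=h_j+O(\eta),\\
W_{K+j+1}(y_j)&\le h_j-\Gamma_0f/\gamma+O(\eta),\\
W_k(y_j)&=O(\eta)&&(k\ge k_0+j).
\end{aligned} \tag{7}$$
We use induction on $j$. For $j=1$ we have $Q_{k+1}^{\rm mv}(y_1)=\gamma(s_k-s_\infty)$, and for $j\ge2$ we have $Q_{k+1}^{\rm mv}(y_j)=\gamma W_k(y_{j-1})$. Also $Q_0=-M\le h_j$. The seed properties or the induction hypothesis thus show that, up to $O(\eta)$, the value $Q_k^{\rm mv}(y_j)$ is

- at most $h_j$ for $k\le K+j$, and equal to $h_j$ at $k=K+j$;
- at most $h_j-\min(2,\Gamma_0)f$ at $k=K+j+1$;
- zero for $k\ge k_0+j$.

Now $r_{y_j}/(1-\gamma)<h_j$ and $r_{y_j}+\gamma h_j=h_j-f$. Induction on $k$, using (C3) and (4), gives the first line of (7). It also gives $Q_k^{\rm st}(y_j)\le h_j-f+O(\eta)$ for $1\le k\le K+j$.

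The target therefore moves at time $K+j$, and (C1) gives the second line. Then $Q_{K+j+1}^{\rm st}(y_j)=h_j-f+O(\eta)$. This exceeds the value of move because $\min(2,\Gamma_0)>1$. So the target stays, and (C2) with $\varphi=f+O(\eta)$ gives the third line.

Finally, $Q_k^{\rm st}(y_j)\le-f$ by (5). The target therefore moves for $k\ge k_0+j$, which gives the fourth line.

**Step 4: the end of the ring is nearly correct when the decrease arrives.** We claim that
$$W_k(u_i)=W_k(u_L)+O(\eta)\qquad(0\le k\le K+N,\ \ k<i\le L).$$
At $k=0$ all ring cells have the same values and targets, so this follows from (6). For $k\ge1$ and $i>k$, the claim at time $k-1$ and (4) give
$$Q_k^{\rm mv}(u_i)=\gamma W_{k-1}(u_L)+O(\eta),\qquad Q_k^{\rm st}(u_i)=-g+\gamma W_{k-1}(u_L)+O(\eta).$$
These cells therefore share one target, which is uniform if $k\le K$ and moves if $k>K$. Equation (6) completes the induction.

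For $K<k\le K+N$, (C1) now gives $W_k(u_L)=\gamma W_{k-1}(u_L)+O(\eta)$. By (C1) and (P3), $W_{K+1}(u_L)\ge-M-O(\eta)$. Hence
$$W_{K+N}(u_L)\ge-\gamma^{N-1}M-O(\eta). \tag{8}$$

**Step 5: the decrease circulates forever.** For $k>K$, say that $u_i$ *fires at time $k$* if
$$Q_k^{\rm mv}(u_i)\ge-\alpha g\qquad\text{and}\qquad Q_{k+1}^{\rm mv}(u_i)<-(1+\alpha)g.$$
By (4), (5), (7) and (8),
$$Q_{K+N+1}^{\rm mv}(u_1)\ge-\gamma^NM-O(\eta),\qquad Q_{K+N+2}^{\rm mv}(u_1)\le-\Gamma_0g+O(\eta).$$
So $u_1$ fires at time $K+N+1$ when $\eta$ is small.

Suppose $u_i$ fires at time $k$. Since $Q_k^{\rm st}(u_i)\le-g$, the target moves at time $k$. By (C1) and (5), the number $h=W_k(u_i)$ lies in $[-\alpha g-O(\eta),0]$. For small $\eta$,
$$Q_{k+1}^{\rm st}(u_i)=-g+\gamma h\ge-(1+\alpha)g,\qquad (1-\gamma)h+g\ge(1-\alpha)g.$$
Thus the target stays at time $k+1$, and (C2) applies. We obtain
$$\gamma W_k(u_i)\ge-\gamma\alpha g-O(\eta),\qquad \gamma W_{k+1}(u_i)\le-(1-\alpha)\Gamma_0g.$$

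If $i<L$, these bounds show that $u_{i+1}$ fires at time $k+1$.

If $i=L$, the firing has traversed the ring, so $k\ge K+N+L\ge k_0+N$. Then $W_k(y_N)=O(\eta)$ by (7), and $W_{k+1}(y_N)\le0$ by (5). Therefore
$$Q_{k+1}^{\rm mv}(u_1)\ge-\gamma\alpha g-O(\eta),\qquad Q_{k+2}^{\rm mv}(u_1)\le-(1-\alpha)^2\Gamma_0g<-(1+\alpha)g,$$
and $u_1$ fires at time $k+1$.

All margins are independent of $k$, so one $\eta>0$ works for all times. At every large $k$, some ring cell has $Q_k^{\rm mv}<-g$, although the optimal value of move is $0$. The policy $\pi_k$ stays at that cell and is therefore suboptimal. ∎

### A.4 Proof of Proposition 3

Part (i) follows from Propositions 1 and 2. For (ii), we build a seed with $K=1$ and with $\pi_0=\pi_1$ uniform.

Let $\beta(\rho_{1:t})>\rho_1\beta(\rho_{2:t})$. By (P1), all $\rho_j$ are positive and $t\ge2$. Choose $n\ge3$ so that $m_j:=1/(n\rho_j)<1$ for all $j$. Put
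$$X=\gamma^{t-1}m_2\cdots m_t\,\beta(\rho_{2:t}),\qquad Y=\gamma^{t-1}m_1\cdots m_t\,\beta(\rho_{1:t}).$$
The violation says that $nY>X$. Fix $R\in(X,nY)$.

The nonterminal states are $v_1,\dots,v_{t+1}$, with root $v_1$. Each has one action *on* and $n-1$ actions *off*.

- Off terminates. Its reward is $R$ at the root and zero elsewhere.
- For $j\le t$, on leads from $v_j$ to $v_{j+1}$ with zero reward and has behavior probability $m_j$. Its ratio under the uniform target is $\rho_j$.
- At $v_{t+1}$, on terminates with reward $n/\gamma$ and has a small behavior probability $\nu>0$.

The remaining behavior probability is spread over the off actions.

Since $\Delta_0=r$ and $\beta$ is bounded, $Q_1=r+O(\nu)$. By (P1), $s_0\le(1-1/n)R+O(\nu)$. Next, $\Delta_1=\gamma P^{\pi_1}r+O(\nu)$. Up to $O(\nu)$, this is one at $(v_t,\text{on})$ and zero elsewhere. Consequently,
$$Q_2(v_1,\text{on})=X+O(\nu),\qquad Q_2(v_1,\text{off})=R,\qquad s_1=(1-1/n)R+Y+O(\nu).$$
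For small $\nu$ we have $s_1>\max(s_0,R)$, and the greedy target $\pi_2$ chooses off at the root. The on action then has ratio zero, while the off actions and the terminal state have zero Bellman error. Hence $s_2=R<s_1$.

This is a seed, so Lemma 1 applies. The resulting sequence is a run. Condition (H1) holds because $r\ge0$ and $Q_0=0$. Conditions (H2) and (H3) hold because $\pi_1=\pi_0$ and all later targets are greedy.

For the last assertion, a rule violating (B) is not the one-step rule, so its gain exceeds one at some discount. ∎

### A.5 Proof of Proposition 4

**(i)** Suppose $\Delta_k=\mathcal TQ_k-Q_k\ge0$, and put $U=Q_{k+1}-Q_k=D_k\Delta_k\ge0$. By (G), (P1) and the Markov property,
$$U(z)\le\Delta_k(z)+\gamma\,\mathbb E_{\mu_k}\big[\mathbb I[\rho_1>0]\,(1-\theta+\theta\rho_1)\,U(z_1)\mid z_0=z\big].$$
An action with $\rho_1>0$ is greedy for $Q_k$. For such an action $U(z_1)\le V_{k+1}(x_1)-V_k(x_1)$, and this difference is nonnegative. Also $\mathbb E_{\mu_k}[1-\theta+\theta\rho_1\mid x_1]=1$. Hence
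$$U\le\Delta_k+\mathcal TQ_{k+1}-\mathcal TQ_k,$$
which says that $Q_{k+1}\le\mathcal TQ_{k+1}$. By induction $\Delta_k\ge0$ for all $k$. Therefore $\mathcal TQ_k\le Q_{k+1}\le Q^*$, and the claim follows.

**(ii)** We build a seed with $K=0$ and $n=3$. Each instance of the inequality in (G) restricts $\theta$ to a closed, possibly empty, subinterval of $[0,1]$. By Helly's theorem on the line, two instances, possibly equal, already have no common solution. Write their sequences as $(\rho^i,\sigma^i)$ for $i=1,2$, where $\rho^i$ is the first ratio and $\sigma^i$ is the rest.

By compactness of $[0,1]$, there is $\xi>0$ such that the numbers
$$b_i=\frac{\beta(\rho^i,\sigma^i)}{\beta(\sigma^i)+\xi}$$
satisfy $\max_i\{b_i-(1-\theta+\theta\rho^i)\}>0$ for every $\theta\in[0,1]$. The minimax theorem gives a probability vector $w$ with
$$\sum_iw_ib_i>\max\Big\{1,\ \sum_iw_i\rho^i\Big\}.$$
Rescaling $w$ gives $m_i\ge0$ with
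$$\sum_im_i<1,\qquad\sum_im_i\rho^i<1,\qquad\sum_im_ib_i>1.$$
Discard any index with $m_i=0$, and fix $R\in(1,\sum_im_ib_i)$.

At the root, action $i$ has behavior probability $m_i$ and probability $m_i\rho^i$ under $\pi_0$. The other root actions share the remaining probabilities and terminate with reward $R$.

Action $i$ starts a separate path through $|\sigma^i|$ further states. At the $j$-th of them, the on action has behavior probability $m_{ij}=1/(2+\sigma^i_j)$ and probability $m_{ij}\sigma^i_j$ under $\pi_0$. The other actions terminate with zero reward. The last action of the path, which is action $i$ itself if $\sigma^i$ is empty, terminates with reward
$$\Big(\gamma^{|\sigma^i|}\,\big(\beta(\sigma^i)+\xi\big)\prod_jm_{ij}\Big)^{-1}.$$
All other rewards are zero.

Since $\Delta_0=r$,
$$s_0\ge\sum_im_ib_i>R,\qquad Q_1(x_\circ,i)=\frac{\beta(\sigma^i)}{\beta(\sigma^i)+\xi}<R.$$
The greedy target $\pi_1$ therefore takes the reward $R$ at the root, and $s_1=R<s_0$. Lemma 1 applies. Every policy is greedy for $Q_0=0$, so all targets in the resulting run are greedy. ∎

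### A.6 Proofs of Proposition 5 and Corollary 1

Let $e_k=Q^*-Q_k$, with positive and negative parts $e_k^+$ and $e_k^-$. We have $E_k\ge0$ and $E_k\mathbf 1=\mathbf 1-(1-\gamma)D_k\mathbf 1\le\gamma\mathbf 1$. Since $\mathcal R_kQ^*\le Q^*$, Proposition 1 gives $-e_{k+1}\le-E_ke_k$. Hence $\|e_k^-\|\le\gamma^k\|e_0^-\|$.

For the other side,
$$e_{k+1}=D_k(Q^*-\mathcal T^{\pi_k}Q_k)-(D_k-I)e_k.$$
By (H3), $Q^*-\mathcal T^{\pi_k}Q_k\le\gamma\|e_k^+\|+\varepsilon_k\|Q_k\|$. The row sums of $D_k$ are at most $1/(1-\gamma\lambda)$, and $\|Q_k\|\le\|Q^*\|+\|e_k^+\|+\|e_k^-\|$. Therefore
$$\|e_{k+1}^+\|\le\frac{\gamma+\varepsilon_k}{1-\gamma\lambda}\,\|e_k^+\|+o(1).$$
The coefficient tends to a limit below one, which proves Proposition 5.

For the corollary, Recursive Retrace has $\beta_t\le\lambda^t\rho_1\cdots\rho_t$, and RBIS has $\beta_t\le\lambda^t$. Proposition 5 thus applies to both.

Both rules have $\beta(1,\dots,1)=\lambda^t$. Letting $m\to1$ gives $\Gamma\ge\gamma/(1-\gamma\lambda)$, which exceeds one when $\gamma(1+\lambda)>1$. Both also violate (B):

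| Rule | $(\rho_1,\rho_2)$ | $\beta(\rho_1,\rho_2)$ | $\rho_1\beta(\rho_2)$ |
|---|---|---|---|
| Recursive Retrace | $(1/2,\ 2/\lambda)$ | $\lambda$ | $\lambda/2$ |
| RBIS | $(\lambda/2,\ 2)$ | $\lambda^2$ | $\lambda^2/2$ |

Proposition 3(ii) therefore applies.

Finally, both recursions are nondecreasing in $\beta_{t-1}$ and nonincreasing in $t$. Starting from $\beta(\rho_1)\le1$, induction gives $\beta(\rho_{1:t})\le\beta(\rho_{2:t})$. This is (G) with $\theta=0$, so Proposition 4(i) applies. ∎

### A.7 Proofs of Propositions 6 and 7

Multiplying any term in the minimum for $\beta^{\rm int}(\rho_{1:t-1})$ by $\rho_t$ gives a term in the minimum for $\beta^{\rm int}(\rho_{1:t})$. This proves (F), and (B) is symmetric. The choice $i=0$, $j=t$ gives the cap $\lambda^t$. Safety follows from Proposition 3.

Conversely, a rule that is safe at every discount satisfies both (F) and (B). Applying them repeatedly gives
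$$\beta(\rho_{1:t})\le(\rho_1\cdots\rho_i)\,\beta(\rho_{i+1:j})\,(\rho_{j+1}\cdots\rho_t).$$
Under the cap, the middle factor is at most $\lambda^{j-i}$, so $\beta\le\beta^{\rm int}$. The row sums of $E$ equal $1-(1-\gamma)\sum_t\gamma^t\,\mathbb E_\mu[\beta_t\mid z_0]$, and so decrease as $\beta$ increases. This proves Proposition 6.

For Proposition 7 we use exponential tilting (Chernoff, 1952). The ratios are i.i.d. Write $\Pi_t=\rho_1\cdots\rho_t$. Any trace rule bounded by one satisfies $\beta_t\le\min(1,\Pi_t)\le\Pi_t^s$ for all $s\in[0,1]$, which gives the upper bound.

The function $s\mapsto\mathbb E_\mu\rho^s$ is strictly convex and equals one at $0$ and $1$. Its minimizer $s$ is therefore interior. Under the tilted law $\tilde\mu(a)=\mu(a)\rho(a)^s/\chi$, the variable $\log\rho$ has mean zero. Kolmogorov's inequality gives a constant $c$ such that
$$\max_{j\le t}|\log\Pi_j|\le c\sqrt t$$
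with $\tilde\mu$-probability at least $1/2$. On this event, $\beta_t^{\rm int}=\min_{i\le j}\Pi_i\Pi_t/\Pi_j\ge e^{-3c\sqrt t}$. Hence
$$\mathbb E_\mu\beta_t^{\rm int}=\chi^t\,\mathbb E_{\tilde\mu}\big[\beta_t^{\rm int}\,\Pi_t^{-s}\big]\ge\tfrac12\,\chi^te^{-4c\sqrt t}.$$
Taking $t$-th roots completes the proof. ∎
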